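# HOW MANY RANDOM SHIFTS A LATTICE RULE NEEDS FOR PIECEWISE POLYNOMIALS ON RATIONAL POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized quasi-Monte Carlo builds a confidence interval (CI) from $r$ independent randomizations of $m$ points. Known sufficient conditions for a central limit theorem (CLT) often make $r$ grow as a power of $m$. We show that randomly shifted lattice rules need no such growth when the integrand is piecewise polynomial on polytopes with rational vertices, even if it has jumps. Provided the variance is nonzero, each standardized moment of the error is bounded uniformly over all lattices, so $r\to\infty$ gives a CLT and an asymptotically valid CI. For a fixed dimension $s$, degree, and number of edge directions, vertices with denominator $q$ lead to coverage error $O(\sqrt{q^s/r})$. Allowing pieces that wrap around the cube, we prove a matching worst-case lower bound for every lattice with $m$ coprime to $q\ge2$. Two examples show that polynomial growth of $r$ can be necessary for irrational vertices, or for digitally shifted Sobol' points.

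## 1 INTRODUCTION

Many performance measures of stochastic models can be written as the integral $\mu$ of a function $h$ over $[0,1]^s$. *Randomized quasi-Monte Carlo* (RQMC) estimates $\mu$ by averaging $h$ over $r$ independent randomizations of a set of $m$ evenly spread points. The sample variance across randomizations then gives a *confidence interval* (CI). For a budget of $n\approx mr$ evaluations, accuracy favors a large $m$, whereas the normal approximation behind the CI favors a large $r$.

Increasing $m$ alone does not generally justify that approximation. Loh (2003) proves a *central limit theorem* (CLT) for nested scrambling of certain nets, but L'Ecuyer et al. (2010) find non-normal limits for randomly shifted lattices. Nakayama and Tuffin (2021, 2024) therefore let both $m$ and $r$ grow, and they give conditions for a CLT and an *asymptotically valid CI* (AVCI). Their conditions based on the regularity of $h$ often require $r$ to be a power of $m$. They can remove this requirement if a standardized moment of the error stays bounded as $m$ grows, a hypothesis that they regard as hard to check. It can also be false: under random linear scrambling, the kurtosis diverges for smooth integrands (Pan and Owen 2024).

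Later work finds empirically that the usual CI performs well with modest $r$ (L'Ecuyer et al. 2023). Other papers change the interval, using quantiles of randomized nets (Pan 2025) or known bounds on $h$ (Jain et al. 2025); see Owen (2026) for a survey. We know of no earlier result that verifies the moment hypothesis over all lattices in dimension $s\ge2$.

We verify it, for every moment and every lattice, when $h$ is piecewise polynomial on polytopes with rational vertices. As long as the variance is nonzero, $r$ may then grow arbitrarily slowly. We also show where this improvement ends.

- If the vertices have denominator $q$ and the other parameters of the class are fixed, the coverage error is $O(\sqrt{q^s/r})$. For every lattice with $m$ coprime to $q\ge 2$, a piecewise constant integrand attains this order when $r\ge q^s$. Its pieces may wrap around the cube.
- Certain splines with golden-ratio knots, of any given order, have coverage tending to zero when $m$ is a Fibonacci number and $r=o(m)$.
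- With digitally shifted Sobol' points in place of a lattice, even $h(u)=\mathbf 1\{u_1<u_2\}$ can violate the CLT when $r=o(\sqrt m)$.

Section 2 sets up the framework. Section 3 gives the moment bound and the CLT, and Section 4 bounds the coverage error from both sides. Section 5 treats polynomial allocations and presents the two examples, and Section 6 concludes. The appendices contain the proofs of the proposition and theorems.

## 2 NOTATION AND FRAMEWORK

Let $U$ be uniform on $[0,1)^s$, so $\mu=\mathbb E[h(U)]$. We extend $h$ periodically to $\mathbb R^s$ and identify functions that agree almost everywhere. Write $\|\cdot\|_p$ for the $L^p$ norm, $\langle x\rangle$ for the fractional part of $x$, and $\Phi$ for the standard normal distribution function.

### 2.1 Randomly Shifted Lattice Rules

A *lattice* will mean a discrete subgroup $L$ of $\mathbb R^s$ that contains $\mathbb Z^s$. Let $m$ be its number of points in $[0,1)^s$. One random shift (Cranley and Patterson 1976) gives the unbiased estimator $X=X(U)$, where

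$$X(u)=\frac1m\sum_{x\in L\cap[0,1)^s}h(u+x).$$

Its error is $A=X-\mu$, with standard deviation $\sigma=\|A\|_2$. Let $L^\perp=\{k\in\mathbb Z^s:k\cdot x\in\mathbb Z\text{ for all }x\in L\}$. The Fourier coefficients of $A$ equal those of $h$ on $L^\perp\setminus\{0\}$ and vanish elsewhere, so

$$\sigma^2=\sum_{k\in L^\perp\setminus\{0\}}|\widehat h(k)|^2,\qquad \widehat h(k)=\mathbb E\big[h(U)e^{-2\pi\mathrm i k\cdot U}\big].\tag{1}$$

Let $\widehat\mu$ and $\widehat\sigma^2$ be the sample mean and sample variance of $r\ge2$ independent copies of $X$. The level-$\gamma$ CI and its *coverage error* are

$$I_\gamma=\big[\widehat\mu\pm z_\gamma\widehat\sigma/\sqrt r\,\big],\qquad \mathcal E=\sup_{0<\gamma<1}\big|P(\mu\in I_\gamma)-\gamma\big|,$$

where $\Phi(z_\gamma)=(1+\gamma)/2$. We use the same notation for other RQMC methods.

### 2.2 Allocations and Earlier Conditions

For budget $n$, we take $r_n$ randomizations of a set of $m_n$ points, with standard deviation $\sigma_n$. The sets for different $n$ need not be related.

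**Assumption 1.A** We have $m_nr_n\le n$ and $r_n\to\infty$, and $\sigma_n>0$ for all large $n$.

**Assumption 1.B** Assumption 1.A holds with $m_n=n^{c+o(1)}$ and $r_n=\lfloor n/m_n\rfloor$, where $0<c<1$.

The CLT is the statement $\sqrt{r_n}(\widehat\mu-\mu)/\sigma_n\Rightarrow\mathcal N(0,1)$, and AVCI is the statement $P(\mu\in I_\gamma)\to\gamma$ for every $\gamma$. When the limit exists, put $\alpha_*=-\lim_n\ln\sigma_n/\ln m_n$. For finite $\alpha_*$, the *root-mean-square error* (RMSE) of $\widehat\mu$ under Assumption 1.B is $n^{-v+o(1)}$, where

$$v=c\,(\alpha_*-1/2)+1/2.\tag{2}$$

Nakayama and Tuffin (2021) obtain the CLT for

$$c<\frac1{2\alpha_*-1}\tag{3}$$

when $h$ has bounded Hardy-Krause variation and the points have low discrepancy. When $h$ is only bounded, they need $c<1/(2\alpha_*+1)$. Neither range allows $v>1$. Their Corollary 1 gives the CLT and AVCI for all $c<1$ under the hypothesis

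$$\limsup_{n\to\infty}\ \|A\|_4/\sigma_n<\infty.\tag{4}$$

### 2.3 Assumptions on the Integrand and a Preliminary Result

For integers $d\ge0$ and $N,q\ge1$, let $\mathscr S(d,N,q)$ consist of the functions

$$h(u)=\sum_{z\in\mathbb Z^s}H(u+z),\qquad H=\sum_i P_i\mathbf 1_{S_i},\tag{5}$$

where the second sum is finite and the following conditions hold.

- Each $P_i$ is a real polynomial of total degree at most $d$.
- Each $S_i\subset\mathbb R^s$ is an $s$-dimensional simplex with vertices in $q^{-1}\mathbb Z^s$.
- There are nonzero $e_1,\ldots,e_N\in\mathbb Z^s$ such that each edge of each $S_i$ is parallel to some $e_j$.

In applications the $S_i$ usually lie in $[0,1]^s$, and then $h=H$ there. Definition (5) also lets them wrap around the cube.

**Assumption 2.A** The integrand belongs to $\mathscr S(d,N,q)$ for some $d$, $N$, and $q$.

**Assumption 2.B** For an integer $\beta\ge1$, the integrand is a finite sum $\sum_if_i\mathbf 1_{S_i}$ on $[0,1]^s$, where each $f_i\in C^\beta(\mathbb R^s)$ and each $S_i\subset[0,1]^s$ is a simplex with rational vertices.

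By triangulation, Assumption 2.A covers every piecewise polynomial on finitely many rational polytopes. One example is the completion time of an activity network whose independent durations are uniform on intervals with rational endpoints. Another is the indicator that this time exceeds a rational deadline. Such integrands often have infinite Hardy-Krause variation.

The next result follows from known Berry-Esseen bounds.

**Proposition 1** There is an absolute constant $C_0$ with the following property. For any RQMC method with $\sigma>0$ and $\kappa\equiv\|A\|_3^3/\sigma^3<\infty$, and any $r\ge2$,

$$\sup_x\big|P\big(\sqrt r(\widehat\mu-\mu)/\sigma\le x\big)-\Phi(x)\big|\le\frac{C_0\kappa}{\sqrt r}\qquad\text{and}\qquad\mathcal E\le\frac{C_0\kappa}{\sqrt r}.$$

## 3 A MOMENT BOUND AND CENTRAL LIMIT THEOREM FOR ALL LATTICES

To bound $\kappa$, we must compare a higher moment with the actual variance. Separate convergence rates for the two do not suffice, because cancellation can make $\sigma$ far smaller than any general bound. Our main result shows that such cancellation reduces all moments together.

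**Theorem 1** For each $2<p<\infty$, there is a constant $K=K(s,d,N,p)$ such that for every $q\ge1$, every $h\in\mathscr S(d,N,q)$, and every lattice $L$,

$$\|A\|_p\le K\,q^{s(1/2-1/p)}\,\sigma.\tag{6}$$

Consequently, for randomly shifted lattices, Assumptions 1.A and 2.A imply condition (4), the CLT, and AVCI.

The theorem assumes nothing about the discrepancy of $L$ or the existence of $\alpha_*$. The constant does not depend on $m$, the polynomials' coefficients, the number of simplices, or the particular edge directions.

For $s=1$ and fixed $q$, a bound of this kind is elementary: after rescaling, $A$ lies in a fixed finite-dimensional space. For $s\ge2$, the number of polynomial pieces in one period of $A$ can grow with $m$, so the proof in Appendix A works with Fourier coefficients. A large moment ratio requires many nearby coefficients of comparable size. Along suitable lines in $L^\perp$, however, $\widehat h$ is a rational function that has real poles and vanishes at infinity. We use this to move from any such cluster to a single much larger coefficient, which controls the cluster's contribution.

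Theorem 1 also has a geometric form. Take $L=\mathbb Z^s$, and let $H$ be the indicator of a convex polytope with integer vertices. Then each standardized moment of the number of integer points in a random translate is bounded in terms of the dimension and the number of vertices alone, whenever the count is not constant. Tokmachev (2025) studies the distribution of such counts. The $L^p$ estimates of Brandolini et al. (2015), and those surveyed by Schlie (2026), instead bound the counting error in terms of a dilation factor.

## 4 COVERAGE OF THE CONFIDENCE INTERVAL

We next determine the order of the worst coverage error over $\mathscr S(d,N,q)$.

**Theorem 2** Let $L$ be a lattice with $m$ points.

(i) There is a constant $K'=K'(s,d,N)$ such that for every $h\in\mathscr S(d,N,q)$ with $\sigma>0$ and every $r\ge2$,

$$\mathcal E\le K'\min\big\{1,\sqrt{q^s/r}\big\}.$$

(ii) If $q\ge2$ and $\gcd(m,q)=1$, there is an $h\in\mathscr S(0,2^s-1,q)$, depending on $L$, for which $X$ is Bernoulli with mean $q^{-s}$. For this $h$, all $r\ge2$, and all $\gamma$,

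$$\mathcal E\ge\frac3{40}\min\big\{1,\sqrt{q^s/r}\big\}\qquad\text{and}\qquad P(\mu\in I_\gamma)\le\frac r{q^s}.$$

Fix $d$ and $N\ge2^s-1$, and let $q$ and $L$ vary as in (ii). The worst coverage error then vanishes if and only if $r/q^s\to\infty$, whatever the size or quality of the lattices. The integrand in (ii) also has $\|A\|_p\ge\frac12q^{s(1/2-1/p)}\sigma$, so the power of $q$ in (6) is exact.

The pieces of this integrand generally wrap around the cube. For the grids $L=M^{-1}\mathbb Z^s$ with $M\equiv1\pmod q$, they can be taken inside it.

Because (6) is explicit in $q$, approximation on a fine mesh extends the upper bound beyond polynomials.

**Theorem 3** Under Assumption 2.B, there is a constant $K_{h,\beta}$ such that for every lattice with $\sigma>0$,

$$\kappa\le K_{h,\beta}\,\sigma^{-s/(2\beta)}.$$

Hence, under Assumption 1.A, the CLT and AVCI hold whenever $r_n\sigma_n^{s/\beta}\to\infty$.

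## 5 ANALYSIS FOR POLYNOMIAL ALLOCATIONS (ASSUMPTION 1.B)

### 5.1 Corollaries of Theorems 1 and 3

**Corollary 1** For randomly shifted lattices under Assumptions 1.B and 2.A, the CLT and AVCI hold for every $c<1$.

When $\alpha_*$ is finite, we have $r_n\sigma_n^{s/\beta}=n^{1-c-c\alpha_*s/\beta+o(1)}$, so Theorem 3 gives the following.

**Corollary 2** For randomly shifted lattices under Assumptions 1.B and 2.B, suppose that $\alpha_*$ exists and is finite. Then the CLT and AVCI hold for

$$c<\frac{\beta}{\beta+s\alpha_*}.$$

If every $f_i$ is infinitely differentiable, they hold for every $c<1$.

When all $c<1$ are allowed, the exponent $v$ in (2) can be arbitrarily close to $\alpha_*$. For example, apply the baker's transformation $u_j\mapsto1-|2u_j-1|$ to a polynomial. The result satisfies Assumption 2.A, and suitable lattices have $\sigma=O(m^{-2+\epsilon})$ for any given $\epsilon>0$ (Hickernell 2002). Provided $\sigma_n>0$, taking $r_n$ of order $\ln n$ in Theorem 1 gives an AVCI with RMSE $O(n^{-2+2\epsilon})$. At $\alpha_*=2$, Corollary 5 of Nakayama and Tuffin (2021) gives AVCI only for $v<4/5$.

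### 5.2 Two Examples That Need Polynomially Many Randomizations

Our first example shows that Theorem 1 fails without rational vertices, even for splines of high order. Let $\varphi=(1+\sqrt5)/2$. Let $B_a$ be the density of a sum of $a\ge1$ independent uniforms on $[0,1]$, which is a spline of degree $a-1$.

**Theorem 4** Fix an integer $j\ge1$ with $a\varphi^{-j}\le1$, and let $h(u)=B_a(\varphi^ju_1)$. Under Assumption 1.A, suppose that $m_n\to\infty$ through Fibonacci numbers and that the lattice points have first coordinates $0,1/m_n,\ldots,(m_n-1)/m_n$. Then $\alpha_*=2a-1/2$, and the following hold.

(i) If $r_n/m_n\to\infty$, the CLT and AVCI hold.

(ii) If $r_n/m_n\to0$, the CLT fails and $P(\mu\in I_\gamma)\to0$ for every $\gamma$.

The theorem covers the two-dimensional Fibonacci lattices, and its threshold is $c=1/2$. For $a=j=1$, the integrand is $\mathbf 1\{u_1<1/\varphi\}$ and $\alpha_*=3/2$. Thus a single step function attains the bound (3) at this value of $\alpha_*$.

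Our second example keeps the vertices rational but changes the RQMC method. A *digital shift* adds independent fair bits, modulo 2, to the binary digits of each coordinate, with the same bits used for all points.

**Theorem 5** Let $h(u)=\mathbf 1\{u_1<u_2\}$, and digitally shift the first $m=2^M$ points of the two-dimensional Sobol' sequence, where $M\ge2$. Put $M_0=\lfloor M/2\rfloor$ and $M_1=\lceil M/2\rceil$, and let $M_2$ be the least power of 2 greater than $M_1$. Then

$$P\big(A=2^{-M_0-1}\big)=P\big(A=-2^{-M_0-1}\big)=\frac{p_M}2,\qquad P(A=0)=1-p_M,$$

where $2^{M_0-M_2}\le p_M\le2^{M_0-M_2+1}$. Under Assumption 1.B with $m_n=2^{\lfloor c\log_2n\rfloor}$, the CLT and AVCI both hold for $c<2/3$, and both fail for $c>2/3$.

Here $\sigma$ has order $m^{-3/4}$ when $M$ is a power of 2. When $M+2$ is a power of 2, the variance is at least half that of plain Monte Carlo. In particular, $\alpha_*$ does not exist. Christensen et al. (2018) report slow convergence of Sobol' points on this integrand in numerical experiments.

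### 5.3 Comparison of the Conditions

Table 1 collects the results. Its first and last rows both include $\mathbf 1\{u_1<u_2\}$, so the admissible allocations depend on the RQMC method as well as on $h$.

Table 1: Allocations under Assumption 1.B.

| Integrand | Method | CLT and AVCI hold | Both fail |
|---|---|---|---|
| Assumption 2.A | any shifted lattices | all $c<1$ | never |
| Assumption 2.B, finite $\alpha_*$ | any shifted lattices | $c<\beta/(\beta+s\alpha_*)$ | not determined |
| Splines of Theorem 4 | lattices of Theorem 4 | $c<1/2$ | $c>1/2$ |
| $\mathbf 1\{u_1<u_2\}$ | Sobol' points of Theorem 5 | $c<2/3$ | $c>2/3$ |

## 6 CONCLUDING REMARKS

For piecewise polynomials on rational polytopes, the number of shifts needed for a given coverage error is bounded independently of the lattice. In the setting of Theorem 2, its worst-case order is $q^s$. Theorems 4 and 5 show that neither rational vertices nor the lattice structure can simply be dropped.

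Our constants are not explicit, so the results do not certify a particular choice such as $r=10$. They also do not cover unbounded integrands or curved discontinuities, and we do not claim that the bound in Corollary 2 is sharp for finite $\beta$.

## A PROOF OF THEOREM 1

Two ingredients are classical: expanding a polytope's Fourier transform over its vertices (Brion 1988), and using Littlewood-Paley theory for $L^p$ discrepancy bounds (e.g., Skriganov 2006). The step that gives uniformity in the lattice is Lemma 4.

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ depending only on $(s,d,N,p)$. We may assume $H\ne0$, so the $e_j$ span $\mathbb R^s$. Put $\ell_j(y)=y\cdot e_j$ and $D=d+s$.

Partition $L^\perp\setminus\{0\}$ into *classes*, placing two vectors together when they are congruent modulo $qL^\perp$ and have the same set $J=\{j:\ell_j(k)\ne0\}$. Until Section A.3, fix a class $\Omega$, with its nonempty set $J$. Define

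$$V=\{y\in\mathbb R^s:\ell_j(y)=0\text{ for all }j\notin J\},\qquad\Gamma=qL^\perp\cap V.$$

If $k\in\Omega$, $y\in\Gamma$, and $\ell_j(k+y)\ne0$ for all $j\in J$, then $k+y\in\Omega$.

For $k,k'\in\Omega$, define a norm on $V$, a weight, and a multiplicative distance by

$$|y|_k=\max_{j\in J}\left|\frac{\ell_j(y)}{\ell_j(k)}\right|,\qquad w(k)=\#\{y\in\Gamma:|y|_k\le1\},\qquad\rho(k,k')=\max\{|k'|_k,|k|_{k'}\}.$$

Note that $\rho\ge1$ and $\rho(k,k'')\le\rho(k,k')\rho(k',k'')$.

For $t\ge1$ and $\eta>0$, a ball of radius $t\eta$ in $V$ is covered by at most $(1+4t)^s$ balls of radius $\eta/2$. Taking differences within each small ball gives

$$\#\{y\in\Gamma:|y|_k\le t\eta\}\le(1+4t)^s\,\#\{y\in\Gamma:|y|_k\le\eta\}.\tag{7}$$

### A.1 Rational Functions

**Lemma 1** There is a complex polynomial $P$ of degree at most $ND$ such that $\widehat h$ agrees on $\Omega$ with $R=P/\prod_{j\in J}\ell_j^D$. Moreover, $R(k+xb)\to0$ as $x\to\infty$, for every $k\in\Omega$ and $b\in V\setminus\{0\}$.

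*Proof.* We have $\widehat h(k)=\int H(x)e^{-2\pi\mathrm ik\cdot x}\,\mathrm dx$. By linearity, consider one simplex $S$, with vertices $v_0,\ldots,v_s$ and barycentric coordinates $t_0,\ldots,t_s$, and one monomial $\prod_it_i^{\nu_i}$ with $\sum_i\nu_i\le d$. Put $z_i=-2\pi\mathrm ik\cdot v_i$.

The Hermite-Genocchi and contour formulas for divided differences (de Boor 2005) give the following identity when all $\nu_i=0$. Differentiation in the $z_i$ gives the general case:

$$\int_S\prod_it_i^{\nu_i}\,e^{\sum_it_iz_i}\,\mathrm dx=\frac{s!\operatorname{vol}(S)\prod_i\nu_i!}{2\pi\mathrm i}\oint\frac{e^z\,\mathrm dz}{\prod_i(z-z_i)^{\nu_i+1}},$$

where the contour surrounds all the $z_i$.

The set $J$ determines which $z_i$ coincide. Hence, throughout $\Omega$, the residue at $z_i$ is $e^{z_i}$ times a fixed linear combination of products

$$\prod_{i':\,z_{i'}\ne z_i}(z_i-z_{i'})^{-c_{i'}},\qquad c_{i'}\ge1,\quad\sum_{i'}c_{i'}\le D.\tag{8}$$

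The factor $e^{z_i}$ is constant on $\Omega$ because $v_i\in q^{-1}\mathbb Z^s$. Each difference in (8) is a fixed nonzero multiple of some $\ell_j(k)$ with $j\in J$. This proves the first claim.

The edges at $v_i$ span $\mathbb R^s$, so one of them is not orthogonal to $b$. As $b\in V$, that edge is parallel to some $e_j$ with $j\in J$, and it therefore contributes a factor to (8). Along $k+xb$, this factor tends to zero, while each other factor is constant or tends to zero. ∎

**Lemma 2** Let $g(x)=G(x)/\prod_{i=1}^T(x-a_i)$, where $G$ is a complex polynomial of degree less than $T$. Suppose the $a_i$ are real, possibly repeated, with $|a_i|\ge1$. Then there are an index $i$ and an integer $x$ such that

$$|x-a_i|\le3T,\qquad\min_j|x-a_j|\ge1,\qquad|g(x)|\ge c_T|a_i|\,|g(0)|,$$

where $c_T>0$ depends only on $T$.

*Proof.* Successively choose distinct integers $x_1,\ldots,x_T$ with $|x_i-a_i|\le3T$ and $\min_j|x_i-a_j|\ge1$. At each step there are at least $6T$ candidates, and fewer than $3T$ are excluded. Lagrange interpolation of $G$ gives

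$$g(0)=\sum_{i=1}^Tg(x_i)\,\frac{a_i-x_i}{a_i}\prod_{j\ne i}\left(\frac{x_j}{a_j}\cdot\frac{x_i-a_j}{x_i-x_j}\right).$$

Both fractions inside the product have modulus at most $1+3T$. Thus $|g(0)|\le3T^2(1+3T)^{2T-2}\max_i|g(x_i)|/|a_i|$. ∎

**Lemma 3** Consider at most $T$ complex polynomials $F_i$ in $T'\le T$ variables, with degrees summing to at most $T$. Some point $t$ of the grid $\mathcal G=\{0,\ldots,T\}^{T'}$ satisfies $|F_i(t)|\ge c_T'\max_{\mathcal G}|F_i|$ for all $i$, where $c_T'>0$ depends only on $T$.

*Proof.* The maximum modulus on $\mathcal G$ is a norm on polynomials of degree at most $T$. Discard any zero $F_i$, and scale the others to have norm 1. Their product is nonzero and has degree at most $T$, so it has positive norm.

For each of the finitely many choices of degree bounds, the normalized tuples form a compact set. The product therefore has norm at least some $c_T'>0$. At a point attaining this norm, all factors have modulus at most 1, so each has modulus at least $c_T'$. ∎

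### A.2 Moving to a Larger Coefficient

**Lemma 4** If $k\in\Omega$ and $w(k)\ge6^s$, there are $k'\in\Omega$ and $\lambda\ge w(k)^{1/s}/6$ such that

$$\lambda|\widehat h(k)|\lesssim|\widehat h(k')|,\qquad\rho(k,k')\lesssim\lambda,\qquad w(k)\lesssim\lambda\,w(k').\tag{9}$$

*Proof.* Let $b$ be a shortest nonzero vector of $\Gamma$ in the norm $|\cdot|_k$, so $|b|_k\le1$. The open balls of radius $|b|_k/2$ about the points of $\Gamma$ are disjoint. Comparing volumes gives $w(k)\le(1+2/|b|_k)^s$, so

$$|b|_k\le3w(k)^{-1/s}.\tag{10}$$

For $i,j\in J$, define the linear form $\psi_{ij}(y)=\ell_i(b)\ell_j(y)-\ell_j(b)\ell_i(y)$. It vanishes at $b$.

*Step 1: choose a starting point.* Put $T=ND+N^2$ and

$$Y=\{y\in\Gamma:|y|_k\le1/(2TN^2)\}.$$

By (7), $w(k)\lesssim\#Y$. Let $y_{ij}$ maximize $|\psi_{ij}|$ on $Y$, and consider the points $k(t)=k+\sum_{i,j\in J}t_{ij}y_{ij}$ with $t_{ij}\in\{0,\ldots,T\}$. Each has $|k(t)-k|_k\le1/2$, so $k(t)\in\Omega$ and $\rho(k,k(t))\le2$.

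Apply Lemma 3 to $P(k(t))$ and all the $\psi_{ij}(k(t))$, viewed as polynomials in $t$. The points $k(t)$ include $k$ and each $k+y_{ij}$. We therefore obtain one such point $k_1$ with

$$|\widehat h(k)|\lesssim|\widehat h(k_1)|,\qquad\max_{y\in Y}|\psi_{ij}(y)|\lesssim|\psi_{ij}(k_1)|\quad\text{for all }i,j\in J.\tag{11}$$

*Step 2: move toward a pole.* Let $J_b=\{j\in J:\ell_j(b)\ne0\}$, which is nonempty. For $j\in J_b$, put $a_j=-\ell_j(k_1)/\ell_j(b)$. By (10),

$$|a_j|\ge\frac1{2|b|_k}\ge\frac{w(k)^{1/s}}6\ge1.$$

By Lemma 1, $g(x)=R(k_1+xb)$ can be written with denominator $\prod_{j\in J_b}(x-a_j)^D$, and it vanishes at infinity. Lemma 2 then supplies an index $i\in J_b$ and an integer $x$. Set $k'=k_1+xb$ and $\lambda=|a_i|$.

We have $\ell_j(k')=\ell_j(b)(x-a_j)$ for $j\in J_b$, and $\ell_j(k')=\ell_j(k_1)$ otherwise. Thus $k'\in\Omega$, and

$$|\ell_j(b)|\le|\ell_j(k')|\ \text{ for all }j\in J,\qquad|\ell_i(k')|\lesssim|\ell_i(b)|.\tag{12}$$

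Lemma 2 and (11) give the first bound in (9). For $j\in J_b$, the numbers $|a_j|$ and $|x-a_j|$ are at least 1 and differ by at most $|x|$. Hence $\rho(k_1,k')\le1+|x|\lesssim\lambda$, which gives the second bound.

*Step 3: bound the loss of weight.* For $y\in Y$, let $\tau(y)$ be an integer nearest to $\ell_i(y)/\ell_i(b)$, and put $y'=y-\tau(y)b\in\Gamma$. Then $|\tau(y)|\le2\lambda+1$ and $|\ell_i(y')|\le|\ell_i(b)|$. As $\psi_{ij}(b)=0$, (11) and (12) give, for every $j\in J$,

$$|\psi_{ij}(y')|=|\psi_{ij}(y)|\lesssim|\psi_{ij}(k_1)|=|\psi_{ij}(k')|\lesssim|\ell_i(b)\ell_j(k')|.$$

Using (12) again,

$$|\ell_i(b)\ell_j(y')|\le|\psi_{ij}(y')|+|\ell_j(b)\ell_i(y')|\lesssim|\ell_i(b)\ell_j(k')|.$$

So $|y'|_{k'}\lesssim1$, and by (7) the number of possible $y'$ is $\lesssim w(k')$. The pair $(y',\tau(y))$ determines $y$. Therefore $w(k)\lesssim\#Y\lesssim\lambda w(k')$. ∎

Put $\theta=1-1/p$ and $\delta=1/(2p)$, so that $1-\theta=2\delta$.

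**Lemma 5** For every $k\in\Omega$, there is a $k^*\in\Omega$ with

$$w(k)^\theta|\widehat h(k)|\lesssim\rho(k,k^*)^{-\delta}|\widehat h(k^*)|.$$

*Proof.* Assume $\widehat h(k)\ne0$, and write $W=w^\theta|\widehat h|$. In Lemma 4, we have $\lambda^{2\delta}W(k)\lesssim W(k')$ and $\rho(k,k')^\delta\lesssim\lambda^\delta$. Since $\lambda\ge w(k)^{1/s}/6$, there is a constant $w_0=w_0(s,d,N,p)\ge6^s$ such that $w(k)\ge w_0$ implies

$$W(k')\ge\rho(k,k')^\delta W(k)\qquad\text{and}\qquad|\widehat h(k')|\ge2|\widehat h(k)|.$$

Repeat this move while the weight is at least $w_0$. The process stops because $\widehat h$ is bounded. At the final point $k^*$, submultiplicativity of $\rho$ gives $\rho(k,k^*)^\delta W(k)\le W(k^*)\le w_0^\theta|\widehat h(k^*)|$. ∎

### A.3 Summing the Coefficients

Partition $\mathbb Z$ into the *blocks* $\{0\}$ and $\{t:2^\nu\le|t|<2^{\nu+1}\}$, $\nu\ge0$. For a univariate trigonometric polynomial $f$, let $f_B$ be its part with frequencies in block $B$. The Littlewood-Paley inequality (Zygmund 2002, Chapter XV) states that

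$$\|f\|_p\le C_p\Big\|\Big(\sum_B|f_B|^2\Big)^{1/2}\Big\|_p.$$

Let $F$ be a trigonometric polynomial in $s$ variables, and let $F_{j,B}$ be its part with $\ell_j(k)\in B$. Apply the inequality to $t\mapsto F(u+te_j)$, raise it to the power $p$, and integrate over $u$. Minkowski's inequality in $L^{p/2}$ then gives $\|F\|_p^2\le C_p^2\sum_B\|F_{j,B}\|_p^2$.

Call $Q\subset\mathbb Z^s$ a *cell* if it is obtained by prescribing a block for each $\ell_j(k)$. Apply the last inequality successively for $j=1,\ldots,N$. On each cell, use the Hausdorff-Young inequality $\|f\|_p\le(\sum_k|\widehat f(k)|^{1/\theta})^\theta$. This yields

$$\|F\|_p^2\lesssim\sum_Q\Big(\sum_{k\in Q}|\widehat F(k)|^{1/\theta}\Big)^{2\theta}.$$

The same bound holds for $A$, since its Fejér means converge in $L^p$ and have coefficients no larger in modulus. Each cell meets at most $q^s$ classes, so Hölder's inequality gives

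$$\|A\|_p^2\lesssim q^{s(2\theta-1)}\sum_\Omega\sum_Q\Big(\sum_{k\in Q\cap\Omega}|\widehat h(k)|^{1/\theta}\Big)^{2\theta}.\tag{13}$$

Fix $\Omega$. For each cell meeting it, let $k_Q$ maximize $|\widehat h|$ on the finite set $Q\cap\Omega$. Every $k$ in this set has $k-k_Q\in\Gamma$ and $|k-k_Q|_{k_Q}\le3$, so $\#(Q\cap\Omega)\lesssim w(k_Q)$ by (7). By Lemma 5, the term for $Q$ in (13) is

$$\lesssim w(k_Q)^{2\theta}|\widehat h(k_Q)|^2\lesssim\rho(k_Q,k_Q^*)^{-2\delta}|\widehat h(k_Q^*)|^2.$$

For a fixed $k^*\in\Omega$ and an integer $t\ge1$, at most $(2t+1)^N$ cells have $\rho(k_Q,k^*)\le2^t$. Hence

$$\sum_Q\rho(k_Q,k^*)^{-2\delta}\le\sum_{t\ge1}(2t+1)^N2^{-2\delta(t-1)}\lesssim1.$$

Grouping the cells by $k_Q^*$ shows that the sum over $Q$ in (13) is $\lesssim\sum_{k\in\Omega}|\widehat h(k)|^2$. Now sum over $\Omega$ and use (1). Since $2\theta-1=1-2/p$, this proves (6).

Taking $p=4$ gives (4). Taking $p=3$ and applying Proposition 1 gives the CLT and AVCI. ∎

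## B REMAINING PROOFS

We use the *standard triangulation* of $\mathbb R^s$, cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$ for $i\ne j$. Its vertices are integer points, and its edges are parallel to the $2^s-1$ nonzero vectors in $\{0,1\}^s$.

**Proof of Proposition 1.** The first bound is the Berry-Esseen theorem. For the second, let $A_1,\ldots,A_r$ be the independent errors and put $Z=\sum_iA_i/(\sum_iA_i^2)^{1/2}$, with $0/0=0$. The Berry-Esseen bound for self-normalized sums (Bentkus and Götze 1996; Shao 2005) states that

$$\sup_x|P(Z\le x)-\Phi(x)|\le C\kappa/\sqrt r$$

for an absolute constant $C$.

With $z=z_\gamma$, rearranging the definition of $I_\gamma$ shows that $\mu\in I_\gamma$ exactly when $|Z|\le z'\equiv z\sqrt{r/(r-1+z^2)}$. If $z^2\le r$, then $z'\ge z/\sqrt2$ and $|z'-z|\le z(1+z^2)/(r-1)$. If $z^2>r$, both $z$ and $z'$ are at least $\sqrt{r/2}$. In either case, $|\Phi(z')-\Phi(z)|=O(1/r)$ uniformly in $z$. The result follows because $\kappa\ge1$. ∎

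**Proof of Theorem 2.** Part (i) follows from Proposition 1, inequality (6) with $p=3$, and $\mathcal E\le1$.

For (ii), choose a positive integer $M\equiv1\pmod q$ with $ML\subseteq\mathbb Z^s$. A suitable multiple of $m$ works. Let $b_1,\ldots,b_s$ be a basis of $L$, and define

$$H\Big(\sum_jy_jb_j\Big)=m\prod_jg(y_j),\qquad g=\mathbf 1_{[0,M/q)}-\frac{M-1}{qM}\mathbf 1_{[0,M)}.$$

The support of $H$ is covered by $q^s$ parallelepipeds with edges $Mb_j/q$ and vertices in $q^{-1}\mathbb Z^s$, and $H$ is constant on each. The standard triangulation in this basis shows that (5) defines an $h\in\mathscr S(0,2^s-1,q)$. When $L=M^{-1}\mathbb Z^s$, its usual basis puts the support in $[0,1]^s$.

Since $(M-1)/q$ is an integer, $\sum_{i\in\mathbb Z}g(y+i)=\mathbf 1\{\langle y\rangle<1/q\}$. For $u=\sum_jy_jb_j$, it follows that

$$X(u)=\frac1m\sum_{x\in L}H(u+x)=\prod_j\mathbf 1\{\langle y_j\rangle<1/q\}.$$

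As $U$ is uniform modulo $L$, the variable $X$ is Bernoulli with mean $q^{-s}$. With probability at least $1-r/q^s$, all $r$ copies vanish and $I_\gamma=\{0\}$ misses $\mu$.

It remains to bound $\mathcal E$ from below. The sum of the copies is integer-valued, with variance at most $\omega=r/q^s$. By Chebyshev's inequality, it has an atom of mass at least

$$\frac{3/4}{4\sqrt\omega+1}\ge\frac3{20}\min\{1,\omega^{-1/2}\}.$$

Let $G=\inf\{\gamma\in(0,1):\mu\in I_\gamma\}$, with $\inf\emptyset=1$. This is a function of the sum, so it has an atom at least as large. Because $P(\mu\in I_\gamma)=P(G\le\gamma)$, the error $\mathcal E$ is the Kolmogorov distance from the law of $G$ to the uniform law. That distance is at least half the mass of any atom. ∎

**Proof of Theorem 3.** Scale $h$ so that $|h|\le1$, which gives $\sigma\le1$. Let $q_0$ be a common denominator of the vertices, and put $t=\lceil\sigma^{-1/\beta}\rceil\le2\sigma^{-1/\beta}$.

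Map the standard triangulation of $\{t\ge y_1\ge\cdots\ge y_s\ge0\}$ affinely onto each $S_i$. The resulting simplices have vertices in $(q_0t)^{-1}\mathbb Z^s$ and diameters $O(1/t)$. Their number of edge directions is at most some $N$ independent of $t$.

On each small simplex, replace $f_i$ by its Taylor polynomial of degree $\beta-1$ at a vertex. This gives $h_t\in\mathscr S(\beta-1,N,q_0t)$ with $\|h-h_t\|_\infty\le Ct^{-\beta}\le C\sigma$, where $C$ does not depend on $L$. The error $A_t$ for $h_t$ satisfies $\|A-A_t\|_\infty\le2C\sigma$. By Theorem 1,

$$\|A\|_3\le K(q_0t)^{s/6}(1+2C)\sigma+2C\sigma.$$

Cubing proves the bound on $\kappa$, and Proposition 1 completes the proof. ∎

**Proof of Theorem 4.** Put $\vartheta=\varphi^{-j}$, so $\mu=\vartheta$. For the Fibonacci number $m=F_\nu$, Binet's formula gives

$$m\vartheta=F_{\nu-j}+\epsilon,\qquad|\epsilon|=F_j\varphi^{-\nu}=\Theta(1/m).$$

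Also,

$$\frac{X(u)}\vartheta=\frac1{m\vartheta}\sum_{i\in\mathbb Z}B_a\Big(\frac{mu_1+i}{m\vartheta}\Big).$$

The right side is the density, at $\langle mu_1\rangle$, of a sum of $a$ independent uniforms on $[0,m\vartheta]$ reduced modulo 1.

One such uniform has law $(1-\omega)\Lambda+\omega\Lambda_\epsilon$ modulo 1. Here $\omega=\epsilon/(m\vartheta)$ may have either sign, $\Lambda$ is uniform on the circle, and $\Lambda_\epsilon$ is uniform on the short arc between 0 and $\epsilon$. Convolving $\Lambda$ with any probability law returns $\Lambda$, so the sum has law $(1-\omega^a)\Lambda+\omega^a\Lambda_\epsilon^{*a}$. Thus

$$A=\vartheta\omega^a\big[f(\langle mU_1\rangle)-1\big],$$

where $f$ is the density of $\Lambda_\epsilon^{*a}$.

Once $a|\epsilon|<1$, this density is supported on an arc of length $a|\epsilon|$, is at most $1/|\epsilon|$, and has $\int f^2=|\epsilon|^{-1}\int B_a^2$. Therefore $\sigma^2=\Theta(m^{1-4a})$ and $\kappa\le\|A\|_\infty/\sigma=O(\sqrt m)$. This gives the value of $\alpha_*$, and Proposition 1 gives (i).

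With probability at least $1-ra|\epsilon|$, all $r$ errors equal the nonzero constant $-\vartheta\omega^a$. The CI is then a single point different from $\mu$. If $r/m\to0$, this probability tends to 1, which proves both claims in (ii). ∎

**Proof of Theorem 5.** Identify a binary expansion with a power series over $\mathbb F_2$, the first digit being the constant term. The two Sobol' generator matrices are the identity and Pascal's matrix modulo 2. The shifted points are therefore $(F(t)+Z_1,\,F(t+1)+Z_2)$, where $F$ ranges over the polynomials of degree less than $M$, and $Z_1,Z_2$ have independent fair coefficients.

Put $\tau=t^2+t$. Each $F$ has a unique form $a(\tau)+t\,b(\tau)$ with $\deg a<M_1$ and $\deg b<M_0$. Then $F(t)+F(t+1)=b(\tau)$. So the index $j(b)$ of the first digit at which the two coordinates differ is the order of $b(\tau)+Z_1+Z_2$, and it does not depend on $a$. At this point, $h-1/2$ equals $1/2$ or $-1/2$ according as digit $j(b)$ of the first coordinate is 0 or 1.

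Call $j$ *rigid* if the coefficient of $t^j$ in $\tau^i$ vanishes for every $i<M_1$. For fixed $b$, the sum of $h-1/2$ over $a$ equals $\pm2^{M_1-1}$ if $j(b)$ is rigid, and zero otherwise. No $j<M_1$ is rigid, since $\tau^j$ begins with $t^j$.

The map $b\mapsto b(\tau)\bmod t^{M_0}$ is a triangular bijection. Hence exactly one $b$ has $j(b)\ge M_0$, and its index equals $j\ge M_0$ with probability $2^{M_0-j-1}$. It follows that $|A|=2^{-M_0-1}$ with probability

$$p_M=\sum_{j\text{ rigid}}2^{M_0-j-1},\tag{14}$$

and that $A=0$ otherwise. The two signs are equally likely because $\mathbb E[A]=0$.

We now find the least rigid index. The coefficient of $t^j$ in $\tau^i$ is $\binom il$ modulo 2, where $l=j-i$. By Lucas's theorem, it is nonzero exactly when $l$ and $e=i-l$ are nonnegative and have no binary 1 in common. Here $j=2l+e$ and $i=(j+e)/2$.

Suppose the binary expansion of $j$ ends in exactly $\nu$ ones. Working upward from the last digit, the last $\nu$ digits of $e$ must be ones and those of $l$ must be zeros. So $e\ge2^\nu-1$. Equality is possible, because then $l=(j-e)/2$ is divisible by $2^\nu$. Thus

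$$j\text{ is rigid}\iff j+1+2^\nu\ge2M_1+2,$$

where $2^\nu$ is the largest power of 2 dividing $j+1$. The inequality holds for $j+1=M_2$. It fails for $j+1<M_2$, since then $j+1+2^\nu\le M_2\le2M_1$. The least rigid index is therefore $M_2-1$, and (14) gives the stated bounds on $p_M$.

Finally, $\kappa=p_M^{-1/2}$ and $p_M\ge2^{M_0-2M_1}\ge(8m)^{-1/2}$. Proposition 1 gives the CLT and AVCI when $r/\sqrt m\to\infty$, which holds for $c<2/3$.

When $M$ is a power of 2, we have $M_2=M$ and $p_M\le2/\sqrt m$. For $c>2/3$, along the corresponding budgets, all $r$ errors vanish with probability tending to 1. The standardized estimator then tends to zero in probability and the coverage tends to 1, so both the CLT and AVCI fail. ∎
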